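# Limits of Determinization in Hindsight under All Unbiased Futures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hindsight optimization selects actions by solving sampled deterministic futures, each of which fixes an outcome for every state, action and time step. Its behavior depends on how these outcomes are correlated. This paper asks how much can be gained by correlating them as well as possible. We allow any distribution over futures that evaluates every fixed policy without bias, even one that is tailored to the problem and correlated across time.

Consider goal-based problems whose only randomness is at most $n$ fair coin tosses per trajectory, and whose optimal success probability is $2^{-k}$. We show that the smallest attainable hindsight value is, in the worst case, exactly $\Pr[\mathrm{Bin}(n,1/2)\ge k]$. There are also problems with $O(n^2)$ states that can be solved with probability $1-2^{1-n}$, but on which the hindsight policy succeeds with probability at most $2^{-\lfloor n/2\rfloor}$ under every unbiased distribution. We further prove lower bounds on the number of independently drawn futures that hold for all such distributions. For arbitrary transition probabilities, we find the worst-case hindsight value exactly when time steps are sampled independently, and otherwise up to a factor depending only on the number of random steps.

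## Introduction

One of the most successful ways to use a deterministic planner in a probabilistic domain is hindsight optimization (HOP). It samples futures, plans in each as though it were known in advance, and takes the action that does best on average. Yoon, Fern, Givan, and Kambhampati (2008), henceforth YFGK, brought the method to goal-based planning and noticed that it contains a hidden design choice. A planning problem specifies the outcome distribution of each action, but says nothing about the joint distribution of the outcomes that make up a future.

The choice matters. YFGK showed that common random numbers can conceal a dead end. In contrast, their Theorem 1 says that with independent outcomes and random tie-breaking, HOP reaches the goal with probability one whenever some policy surely does so within the horizon. Their Theorem 2 bounds the number of futures needed to simulate the hindsight policy. They left the effect of correlation on action selection for future work.

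It is natural to hope that better correlations would give better guarantees, since the familiar bad examples are easy to repair. If two actions never fail together, their failures can be aligned. If a planner can wait for a lucky moment, the same random number can be used at every moment. Both repairs leave the expected reward of every fixed policy unchanged. A real limit on the method must survive all repairs of this kind at once.

We prove such limits. The main idea is to let the agent give up progress that it has just won. No planner benefits from this option. But the sampler must evaluate the policies that use it correctly, and by inclusion–exclusion their values determine the hindsight value.

We make three contributions:

1. We determine the worst-case overestimate under the best unbiased futures, exactly for coin-toss problems. We extend the analysis to arbitrary probabilities and to futures with limited bias.
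2. We show that no unbiased futures give an approximate version of YFGK's goal guarantee, even when the optimal failure probability is exponentially small.
3. We show that for a single decision and independently drawn futures, no unbiased distribution improves the worst-case order of YFGK's sampling bound. For surely solvable fair-coin problems, we find the leading term of the best sampling width.

## Problem Setup

A problem is a finite Markov decision process with an initial state $s_0$, an absorbing goal state and a horizon $T$. Each state has at least one available action. A *dead end* is an absorbing non-goal state. Policies are deterministic and may be non-stationary. We write $V^\pi(s,t)$ for the probability that $\pi$ reaches the goal from $s$ within $t$ steps, and $V^*(s,t)$ for its maximum. The maximum over policies that begin with action $a$ is $Q^*(s,a,t)$.

An action is *random* at a state if it has more than one possible successor there. Let $D(s,t)$ be the largest number of random actions on any possible $t$-step trajectory from $s$. The *depth* of a problem is $D(s_0,T)$.

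For $0<p<1$, a *$p$-coin problem* satisfies two conditions:

- Every random action has two successors, with probabilities $p$ and $1-p$.
- For every $t$, the larger of their two values $V^*(\cdot,t)$ is attained at a successor of probability $p$.

For $p=1/2$ the second condition is automatic, and we speak of a *fair-coin problem*.

Our bounds use the functions

$$B_p(n,k)=\Pr[\mathrm{Bin}(n,p)\ge k],\qquad G_n(v)=v\sum_{i=0}^{n-1}\frac{\ln^i(1/v)}{i!}.$$

The second is the probability that $n$ independent unit exponentials sum to at least $\ln(1/v)$. Equivalently, it is the probability that $n$ independent uniforms on $(0,1]$ have product at most $v$.

## Hindsight Optimization with Chosen Futures

A *future* $F$ assigns a possible successor $F(s,a,\tau)$ to each state $s$, available action $a$ and time $\tau\in\{1,\dots,T\}$. This is YFGK's definition, except that we record the successor in place of the random number that selects it. A *plan* in $F$ is a trajectory that follows these assignments. It is *successful* if it reaches the goal. Let $R(s,F,\pi)\in\{0,1\}$ indicate whether $\pi$ succeeds from $s$ in $F$.

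A distribution $\mu$ over futures is *unbiased at $(s,T)$* if

$$E_\mu[R(s,F,\pi)]=V^\pi(s,T)\quad\text{for every policy }\pi. \tag{1}$$

HOP is derived from this identity by exchanging maximization and expectation. The resulting hindsight value is

$$V^\mu(s,T)=E_\mu\big[\max_\pi R(s,F,\pi)\big]\ \ge\ V^*(s,T).$$

We call $\mu$ *layered* if each entry has the correct marginal distribution and the $T$ layers $F(\cdot,\cdot,\tau)$ are independent. Layered distributions are unbiased, and they include both of the distributions YFGK compare. Condition (1) also permits dependence across time.

Let $Q^\mu(s,a,T)$ be the probability that some successful plan from $s$ begins with $a$. Suppose that $a$ is deterministic with successor $s'$. Then steps $2,\dots,T$ of an unbiased future are unbiased at $(s',T-1)$, and $Q^\mu(s,a,T)$ is the corresponding hindsight value of $s'$. We use this fact without further comment.

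At each decision, the *hindsight policy* takes a distribution that is unbiased at the current state and selects an action maximizing $Q^\mu$. The *empirical policy of width $w$* instead draws $w$ futures independently from that distribution. It scores each action by the fraction of these futures in which the action begins a successful plan, and breaks ties uniformly. In both cases the distribution may be chosen anew at each decision, with unlimited computation.

**Sorted Futures.** Our upper bounds all use one distribution. Draw independent uniforms $U_1,U_2,\dots$ on $(0,1]$. For a random action at $s$ with $t$ steps remaining, list its successors in decreasing order of $V^*(\cdot,t-1)$. In a $p$-coin problem, resolve ties by putting a successor of probability $p$ first. Assign the successors consecutive subintervals of $(0,1]$ whose lengths are their probabilities. Select the successor whose interval contains $U_{D(s,t)}$. The *layered variant* uses $U_t$ instead.

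The construction uses $V^*$. Its purpose is to show what the best sampler could achieve.

**Lemma 1.** *Sorted futures and their layered variant are unbiased. Suppose that $D(s,T)\le n$ and $V^*(s,T)\le v$, where $n\ge1$ and $0<v<1$.*

*(a) Sorted futures give $V^\mu(s,T)\le G_n(v)$. The layered variant gives $V^\mu(s,T)\le G_T(v)$.*

*(b) In a $p$-coin problem, sorted futures give $V^\mu(s,T)\le B_p(n,\lceil \ln v/\ln p\rceil)$.*

*Proof.* Along a trajectory, $D$ never increases, and it strictly decreases after each random action. A fixed trajectory therefore reads distinct variables among $U_1,\dots,U_n$. The probability that the future produces it is the product of its transition probabilities, which proves (1). The same holds for the layered variant with $U_1,\dots,U_T$.

Suppose that $U$ selects the successor $x'$ of action $a$ at state $x$. The successors listed up to and including $x'$ have total probability at least $U$, and each is worth at least as much as $x'$. Hence

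$$U\cdot V^*(x',t-1)\le Q^*(x,a,t)\le V^*(x,t).$$

Deterministic steps do not increase $V^*$, and a successful plan ends at value one. The variables it reads must therefore have product at most $v$. This implies $U_1\cdots U_n\le v$, or $U_1\cdots U_T\le v$ for the layered variant, and proves (a).

In a $p$-coin problem, a step with $U\le p$ multiplies the value by at most $1/p$. A step with $U>p$ selects the worse successor, whose value is at most $Q^*(x,a,t)$. A successful plan thus needs at least $\ln v/\ln p$ of $U_1,\dots,U_n$ to be at most $p$. This proves (b). □

Since $G_n(v)<1$, sorted futures have hindsight value one only when $V^*=1$. This is the property that YFGK obtain from independent outcomes.

## Goal Achievement Analysis

We begin with the example that matches Lemma 1(b). For $1\le k\le n$, the *ladder* $L_p(n,k)$ has $n$ rounds of two steps each. The state records the number of steps taken and a height in $\{0,\dots,k\}$, initially zero.

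- In the first step of a round, the agent may *keep* its height or, if the height is positive, *drop* by one. Both actions are deterministic.
- In the second step, it may *pass* or, if its height is below $k$, *bet*. Passing preserves the height. A bet raises it by one with probability $p$ and otherwise leads to a dead end.

Height $k$ after round $n$ is the goal, and the other final states are dead ends. The horizon is any $T\ge2n$.

The ladder is a $p$-coin problem of depth at most $n$, with $O(nk)$ states and at most two actions per state. Backward induction bounds the value at height $j$ by $p^{k-j}$. Betting in the first $k$ rounds attains this bound from the start, so $V^*(s_0,T)=p^k$.

Without the drop action, a sampler could make hindsight exact. It would use one coin for all bets at a given height, whatever the round. No trajectory would read a coin twice, so this distribution would be unbiased, and its hindsight value would be $p^k$. With the drop action, the sampler has no influence on the hindsight value at all.

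**Lemma 2.** *Every unbiased distribution on $L_p(n,k)$ has $V^\mu(s_0,T)=B_p(n,k)$.*

*Proof.* Let $C_{i,j}$ indicate that the bet in round $i$ at height $j$ wins in $F$. Put $h_0=0$ and

$$h_i=\begin{cases}h_{i-1}+C_{i,h_{i-1}}&\text{if }h_{i-1}<k,\\ k&\text{otherwise.}\end{cases}$$

The plan that never drops, and bets exactly when it would win, has height $h_i$ after round $i$. By induction no plan is higher: a plan below $h_{i-1}$ cannot exceed $h_{i-1}$ in one round, and a plan at $h_{i-1}$ faces the same bet. So a successful plan exists exactly when $h_n=k$.

Consider a string $b\in\{0,1\}^m$, with $m\le n$, that has exactly $k$ ones and ends in a one. Define

$$j_i=b_1+\dots+b_{i-1},\qquad X_i=C_{i,j_i},\qquad \mathcal E_b=\{X_i=b_i\text{ for all }i\le m\}.$$

The events $\mathcal E_b$ partition $\{h_n=k\}$. Fix $b$, and let $I$ and $Z$ be the positions of its ones and zeros.

For each $J\subseteq Z$, consider the following policy. It bets in the rounds of $I\cup J$ and passes otherwise. It drops at the start of round $i+1$ for each $i\in J$ and keeps its height otherwise. These rounds exist because $m\notin Z$.

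While this policy survives, its height at the second step of round $i\le m$ is $j_i$. It therefore succeeds exactly when $X_i=1$ for all $i\in I\cup J$. Its true value is $p^{k+|J|}$, so (1) gives

$$E_\mu\prod_{i\in I\cup J}X_i=p^{k+|J|}.$$

Expanding the indicator of $\mathcal E_b$, we get

$$\mu(\mathcal E_b)=E_\mu\Big[\prod_{i\in I}X_i\prod_{i\in Z}(1-X_i)\Big]=\sum_{J\subseteq Z}(-1)^{|J|}p^{k+|J|}=p^k(1-p)^{m-k}.$$

The sum over $b$ is the probability that independent Bernoulli($p$) trials produce their $k$th success by trial $n$. This is $B_p(n,k)$. □

**Theorem 1.** *Let $n\ge1$ and $0<p,v<1$. Over all $p$-coin problems of depth at most $n$ with $V^*(s_0,T)\le v$,*

$$\max_{\text{problems}}\ \ \min_{\mu\text{ unbiased}}V^\mu(s_0,T)=B_p\Big(n,\Big\lceil\frac{\ln v}{\ln p}\Big\rceil\Big).$$

*Proof.* Lemma 1(b) is the upper bound. Let $k=\lceil\ln v/\ln p\rceil$. If $k>n$, that bound is zero. Otherwise $L_p(n,k)$ has optimal value $p^k\le v$ and attains the bound by Lemma 2. □

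For example, take $p=1/2$ and $n=4k$. No policy succeeds with probability above $2^{-n/4}$. Yet by Hoeffding's inequality, every unbiased distribution reports a hindsight value of at least $1-e^{-n/8}$.

**Action Selection.** Inflated values could still rank actions correctly. To rule this out, we use a second construction, in which the agent must commit to a gamble in advance.

The *gate problem* $\Gamma(p_1,\dots,p_m)$ has junctions $d_0,\dots,d_m$ and gates $c_1,\dots,c_m$. It starts at $d_0$.

- At $d_i$, for each $j>i$, the action $\mathrm{go}_j$ enters a deterministic corridor without choices. The agent arrives at $c_j$ exactly $2(j-i)-1$ steps after being at $d_i$.
- The only action at $c_j$ leads to $d_j$ with probability $p_j$, and otherwise to a dead end.
- At every $d_j$ with $j\ge1$, a further action leads directly to the goal.

Merging the corridors that lead to the same gate leaves $O(m^2)$ states. Every trajectory from $d_0$ that tries gate $j$ does so at step $2j$. Let $C_j$ indicate that this gate opens in $F$ at that step.

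**Lemma 3.** *If $\mu$ is unbiased at $(d_0,T)$ with $T\ge2m+1$, then $C_1,\dots,C_m$ are independent with means $p_1,\dots,p_m$. The action $\mathrm{go}_j$ begins a successful plan from $d_0$ exactly when $C_j=1$.*

*Proof.* For each nonempty set $I$ of gates, some policy tries exactly those gates and then moves to the goal. Thus $E_\mu\prod_{j\in I}C_j=\prod_{j\in I}p_j$. These moments determine the joint distribution of binary variables. A plan beginning with $\mathrm{go}_j$ must pass gate $j$, and it can finish as soon as it has done so. □

**Theorem 2.** *For integers $1\le r<n$, there is a fair-coin problem with depth at most $n$ and $O(n^2)$ states such that the following holds for every $T\ge2n+2$. The optimal value is $V^*(s_0,T)=1-2^{-r}$, but under any choice of unbiased distributions, the hindsight policy ever reaches the goal with probability at most $2^{-\lfloor n/2\rfloor}$. This holds for any tie-breaking rule, whether the horizon stays fixed or counts down.*

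*Proof.* The initial state has two deterministic actions.

- *Safe* enters a sequence of $r$ fair tosses with no choices. The first head leads to the goal, and $r$ tails lead to a dead end.
- *Risky* leads to the junction $d_0$ of a gate problem with $n$ fair gates.

At $d_0$ we add a deterministic action *climb*, which enters $L_{1/2}(n,\lfloor n/2\rfloor)$. All goal states are identified. The extra action does not affect Lemma 3. The optimal value at $d_0$ is $1/2$, so $V^*(s_0,T)=1-2^{-r}$.

There are no choices after safe, so (1) fixes its hindsight Q-value at $1-2^{-r}$. Risky begins a successful plan whenever some gate opens. By Lemma 3 its hindsight Q-value is at least $1-2^{-n}$, so it is strictly preferred.

At $d_0$, each $\mathrm{go}_j$ has hindsight Q-value exactly $1/2$. By Lemma 2, climb has hindsight Q-value $B_{1/2}(n,\lfloor n/2\rfloor)>1/2$. The agent therefore enters the ladder, where no policy succeeds with probability above $2^{-\lfloor n/2\rfloor}$. □

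The optimal value of a fair-coin problem of depth at most $n$ is a multiple of $2^{-n}$. Taking $r=n-1$ thus leaves just one possible value, $1-2^{-n}$, between this example and YFGK's hypothesis $V^*=1$. That value gives no comparable guarantee either. With $r=n$, risky remains a maximizer, and random tie-breaking selects it at least half the time.

**Sampling Bounds.** The hindsight Q-advantage $\Delta$ is the smallest gap, over all states, between the hindsight Q-values of a best action and a non-best action. YFGK's Theorem 2 states that a width $w>4\Delta^{-2}\ln(|A|H/\delta)$ reproduces $H$ decisions of the hindsight policy with probability at least $1-\delta$. Here $A$ is the action set.

Since all actions are scored on the same futures, a well-chosen correlation might be expected to reduce this width. In the worst case it cannot improve the order, already for $H=1$.

**Theorem 3.** *Let $m\ge2$, $0<\Delta\le1/4$ and $0<\delta\le1/2$. There is a problem with $m$ actions on which the following holds under every choice of unbiased distributions. The hindsight Q-advantage is $\Delta$, and the empirical policy's first action maximizes $Q^\mu$ with probability at least $1-\delta$ only if*

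$$w\ge\frac{1}{9\Delta^2}\ln\frac{m}{16\delta}.$$

*Proof.* Use $\Gamma(\frac12+\Delta,\frac12,\dots,\frac12)$ with $T=2m+1$. No state has more than $m$ actions, so $m$ action names suffice. The gap is $\Delta$ at $d_0$ and $1/2$ at every other state with a choice.

By Lemma 3, the scores at $d_0$ are the column averages of a $w\times m$ array of independent bits. Let $P_1$ be the law of this array and the tie-breaking randomness. Let $P_0$ be the same law with the first column made fair. Let $\mathcal E$ be the event that $\mathrm{go}_1$ is selected.

Symmetry gives $P_0(\mathcal E)=1/m$, and by assumption $P_1(\mathcal E^c)\le\delta$. The likelihood ratios satisfy

$$E_{P_0}\big[(dP_1/dP_0)^2\big]=(1+4\Delta^2)^w,\qquad E_{P_1}\big[(dP_0/dP_1)^2\big]=(1-4\Delta^2)^{-w}.$$

By the Cauchy–Schwarz inequality,

$$\frac14\le P_1(\mathcal E)^2\le\frac{(1+4\Delta^2)^w}{m},\qquad \frac14\le P_0(\mathcal E^c)^2\le\frac{\delta}{(1-4\Delta^2)^{w}}.$$

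Multiply these inequalities and put $x=4\Delta^2\le1/4$. This gives $w\ln\frac{1+x}{1-x}\ge\ln\frac m{16\delta}$. Finally, $\ln\frac{1+x}{1-x}\le\frac{2x}{1-x^2}\le9\Delta^2$. □

On surely solvable fair-coin problems we can be more precise. Call an action *unsafe* at $s$ if $Q^*(s,a,T)<1$. We keep the horizon fixed at $T$, as in YFGK's Theorem 1.

**Theorem 4.** *Let $n,H\ge1$ and $0<\delta\le1/2$. Consider fair-coin problems with $V^*(s_0,T)=1$ and $D(s,T)\le n$ for all $s$. Require the empirical policy to avoid unsafe actions for $H$ decisions with probability at least $1-\delta$.*

*(a) With sorted futures, $w\ge2^n\ln(H/\delta)$ suffices on every such problem.*

*(b) On one such problem with $O(n+H)$ states, every choice of unbiased distributions requires $w\ge(2^n-1)\ln(H/(4\delta))$.*

*Proof.* Put $q=(1-2^{-n})^w$.

(a) Suppose that the current state has value one. An action with $Q^*=1$ begins a successful plan in every future, and taking it leads to another state of value one.

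With probability $2^{-n}$, all of $U_1,\dots,U_n$ exceed $1/2$. In such a future every toss selects the worse successor, so no unsafe action begins a successful plan. One such sample excludes all unsafe actions at once. The total error probability is at most $Hq\le He^{-w2^{-n}}\le\delta$.

(b) Take a deterministic path of $H$ steps to the goal. At each of its $H$ non-goal states, add a deterministic action entering a shared copy of $L_{1/2}(n,1)$. Set $T=H+2n$. Entering the ladder is unsafe, since its optimal value is $1/2$.

Advancing along the path always scores one. By Lemma 2, entering scores one with probability exactly $q$, whatever the history and the distribution. It is therefore selected with probability $q/2$ at each decision. The requirement implies

$$e^{-qH/2}\ge(1-q/2)^H\ge1-\delta\ge e^{-2\delta},$$

so $q\le4\delta/H$. The claim follows from $-\ln(1-2^{-n})\le1/(2^n-1)$. □

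The best worst-case width is thus $(1+o(1))\,2^n\ln(H/\delta)$ as both $n$ and $H/\delta$ grow.

Independent outcomes can be far from this optimum. Suppose that $d$ deterministic binary choices lead to $2^d$ distinct states, at each of which one fair toss decides between the goal and a dead end. Independent outcomes reveal the risk with probability $2^{-2^d}$. Sorted futures reveal it with probability $1/2$.

## General Probabilities and Biased Futures

We now remove the restriction to coin tosses. Lemma 1(a) gives upper bounds that do not depend on the numbers of states, actions or outcomes. The matching examples are casinos in which the agent can place a fair bet at almost any odds.

**Theorem 5.** *Let $0<v<1$, and consider problems with arbitrary transition probabilities and $V^*(s_0,T)\le v$.*

*(a) For each horizon $T\ge1$,*

$$\sup_{\text{problems}}\ \min_{\mu\text{ layered}}V^\mu(s_0,T)=G_T(v).$$

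*(b) For each $n\ge1$ there is a constant $c_n>0$, independent of $v$, such that over problems of depth at most $n$ and any horizon,*

$$c_nG_n(v)\le\sup_{\text{problems}}\ \min_{\mu\text{ unbiased}}V^\mu(s_0,T)\le G_n(v).$$

*Proof.* Both upper bounds follow from Lemma 1(a).

(a) Fix an integer $K\ge1$ and put $\rho=v^{1/K}$. The states are a dead end and the levels $0,\dots,K$. The start is $K$ and the goal is $0$. At level $i$, the agent may aim at any level $j\le i$. It arrives with probability $\rho^{i-j}$ and otherwise enters the dead end. By induction, $V^*(i,t)=\rho^i$ for $t\ge1$. In particular, the start has value $v$.

Let $\mu$ be layered. Let $J_t$ be the largest level from which the last $t$ layers contain a successful plan, so $J_0=0$. Condition on these layers. The preceding layer is independent of them. Each level $i\ge J_t$ therefore has a successful plan in the last $t+1$ layers with probability at least $\rho^{i-J_t}$, by aiming at $J_t$.

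Let $N_1,N_2,\dots$ be independent nonnegative integer variables with $\Pr[N_i\ge r]=\rho^r$, and let $S_t=N_1+\dots+N_t$. The preceding bound says that, conditionally, $J_{t+1}$ stochastically dominates $\min(K,J_t+N_{t+1})$. By induction, $J_t$ dominates $\min(K,S_t)$. Applying the bound once more at the start gives

$$V^\mu(K,T)\ge E\big[\rho^{K-J_{T-1}}\big]\ge E\big[\rho^{K-\min(K,S_{T-1})}\big]=\Pr[S_T\ge K].$$

We can write $N_i=\lfloor W_i/\ln(1/\rho)\rfloor$ with independent unit exponentials $W_i$. Then $S_T\ge K$ whenever $\sum_{i\le T}W_i\ge(K+T)\ln(1/\rho)$. Hence $V^\mu(K,T)\ge G_T(v\rho^T)$, which tends to $G_T(v)$ as $K\to\infty$.

(b) Use the same bets with $\rho=1/2$ and $K=\lceil\log_2(1/v)\rceil$. The state now also records the time, and there are $n$ rounds. Each round consists of a bet followed by a deterministic move from the resulting level $j$ to any chosen level in $\{j,\dots,K\}$. The goal is level zero after round $n$, and $T=2n$. The depth is at most $n$, and the optimal value is $2^{-K}\le v$.

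There are $N=\binom{K+n-1}{n-1}$ sequences $\mathbf j$ of the form $K=j_0\ge j_1\ge\dots\ge j_n=0$. Each defines a policy that aims at $j_t$ in round $t$ and never raises its level. Let $X_{\mathbf j}$ be its success indicator. By (1), $E_\mu X_{\mathbf j}=2^{-K}$.

Given two distinct sequences, choose $t$ maximizing $d=|j_t-j'_t|$, and name them so that $j_t<j'_t$. A third policy follows $\mathbf j$ through the bet of round $t$, moves to $j'_t$, and then follows $\mathbf j'$. It succeeds whenever both original policies do. Its value is $2^{-(K-j_t)}2^{-j'_t}=2^{-K-d}$. Thus

$$E_\mu[X_{\mathbf j}X_{\mathbf j'}]\le2^{-K-\|\mathbf j-\mathbf j'\|_\infty},$$

and this also holds when $\mathbf j=\mathbf j'$.

Put $X=\sum_{\mathbf j}X_{\mathbf j}$ and $A_n=\sum_{z\in\mathbb Z^{n-1}}2^{-\|z\|_\infty}<\infty$, with $A_1=1$. Then $E_\mu X=N2^{-K}$ and $E_\mu X^2\le A_nN2^{-K}$. By Cauchy–Schwarz,

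$$V^\mu(s_0,T)\ge\mu(X>0)\ge\frac{(E_\mu X)^2}{E_\mu X^2}\ge\frac{N2^{-K}}{A_n}.$$

Finally, $N\ge(K+1)^{n-1}/(n-1)!$, and

$$G_n(v)\le v\,(1+\ln(1/v))^{n-1}\le2^{1-K}(K+1)^{n-1}.$$

We may therefore take $c_n=1/(2A_n(n-1)!)$. □

Part (a) gives a sharp threshold for layered sampling. By the law of large numbers, $G_T(e^{-cT})$ tends to one when $0<c<1$ and to zero when $c>1$.

**Biased Futures.** The alternating sum in Lemma 2 uses (1) exactly, so a slightly biased sampler might seem able to escape. A moment argument shows that large overestimates persist.

**Theorem 6.** *For $k,\ell\ge1$, there is a fair-coin problem with $O(k\ell)$ states and optimal value $2^{-k}$ on which every distribution $\mu$ over futures satisfies the following.*

*(a) Suppose that $\alpha V^\pi(s_0,T)\le E_\mu R(s_0,F,\pi)\le\beta V^\pi(s_0,T)$ for all $\pi$, where $0<\alpha\le1\le\beta$. Then for every integer $r\ge2$,*

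$$V^\mu(s_0,T)\ge\alpha\exp\Big(-\frac{\ln(\beta/\alpha)}{r-1}-\frac{kr}{\ell}\Big).$$

*(b) Suppose that $|E_\mu R(s_0,F,\pi)-V^\pi(s_0,T)|\le\eta\le2^{-k}$ for all $\pi$. Then*

$$V^\mu(s_0,T)\ge\frac{(1-2^k\eta)^2}{(1+1/\ell)^k+4^k\eta}.$$

*Proof.* Join $k$ copies of $L_{1/2}(\ell,1)$ in series, replacing the goal of each copy but the last by the start of the next. Take $T=2k\ell$. The optimal value is $2^{-k}$. Let $X_j$ be the fraction of the $\ell$ bets in copy $j$ that win in $F$, and put $Y=\prod_j(2X_j)$. A successful plan exists exactly when $Y>0$.

Choose a nonempty set of bets in each copy. Some policy makes exactly these bets, dropping after each one except the last in its copy. Expanding the product therefore shows that, for each integer $r\ge1$, $Y^r$ is a nonnegative combination of policy success indicators. The coefficients sum to $2^{kr}$.

Let $E_0$ denote expectation with independent fair tosses. Then $E_0Y=1$ and $E_0Y^2=(1+1/\ell)^k$. Since $x\le e^{x-1}$,

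$$E_0(2X_j)^r\le E_0e^{r(2X_j-1)}=\cosh(r/\ell)^\ell\le e^{r^2/(2\ell)}.$$

In case (a), it follows that $E_\mu Y\ge\alpha$ and $E_\mu Y^r\le\beta e^{kr^2/(2\ell)}$. Hölder's inequality gives

$$\mu(Y>0)\ge\frac{(E_\mu Y)^{r/(r-1)}}{(E_\mu Y^r)^{1/(r-1)}}.$$

Substituting and using $r^2/(2(r-1))\le r$ proves (a).

In case (b), $E_\mu Y\ge1-2^k\eta$ and $E_\mu Y^2\le(1+1/\ell)^k+4^k\eta$. The claim follows from $(E_\mu Y)^2\le\mu(Y>0)\,E_\mu Y^2$. □

For fixed $k$, part (a) says that a sampler that undervalues no policy must overvalue some policy by a factor $e^{\Omega(\ell)}$ to keep the hindsight value bounded away from one. This order is correct. Making all bets win with probability $2^{-k}$, and all lose otherwise, gives $V^\mu=V^*$ with $\alpha=1$ and $\beta=2^{k\ell}$.

## Related Work

HOP was introduced for network control by Chong, Givan, and Chang (2000). The closest work to ours is YFGK, whose examples and goal guarantee concern two particular distributions over futures. Mercier and Van Hentenryck (2007) bound the loss of anticipatory algorithms by an anticipatory gap. Sinclair et al. (2023) analyze hindsight planning with exogenous inputs and give an example with linear regret. In both of these, the source of randomness is part of the problem. We know of no earlier lower bound for goal-based HOP that holds for every unbiased choice of that source.

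Merlis, Baudry, and Perchet (2024) determine worst-case ratios between agents with and without reward lookahead. Their rewards are independent across time, and the reward distribution is chosen to make the gap large. Here the correlations are chosen to make the gap small, and they may extend across time. The pass action in our ladder plays the role of their delaying action and of the no-op in YFGK's examples. The additional ingredient is the drop action, which lets policy values determine the hindsight value.

It is well known that one decision process has many deterministic simulators. Ng and Jordan (2000) show that the choice affects uniform convergence in policy search. Kaya, Ghasemi, and Hashemi (2026) make the one-step joint distribution of outcomes part of the model. Sorted futures apply the classical quantile coupling, whose role in common random numbers is studied by Glasserman and Yao (1992). The problems in Theorem 5 are fair casinos in the spirit of Dubins and Savage (1965). Once Lemma 3 has forced independence, Theorem 3 is a standard change-of-measure argument for best-arm identification (compare Mannor and Tsitsiklis 2004). The moment inequalities used above are also standard.

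Brown, Smith, and Sun (2010) show that suitable penalties for using future information close the hindsight gap completely. Brown and Haugh (2017) also alter the transition function and correct for this with likelihood ratios. These methods change the objective of the deterministic problem, so our lower bounds do not apply to them.

## Conclusion

The correlations within a future can greatly affect HOP, but choosing them optimally does not make the method reliable. Under the best unbiased futures, the worst-case hindsight value of a coin-toss problem is exactly a binomial tail. The hindsight policy can almost always fail on a problem that can almost always be solved, and surely solvable problems can require exponentially many independently drawn futures.

Our lower bounds concern futures indexed by state, action and time on the given problem, as in YFGK. They do not cover methods that prune actions or give the simulator memory of the path. For instance, a simulator that uses its $j$th coin for a trajectory's $j$th bet evaluates the ladder exactly. The sampling bounds also do not cover stratified or importance-weighted samples, although Theorems 1 and 2 still apply to the expectations that such samples estimate.

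One case remains without an exact answer. For arbitrary transition probabilities and arbitrary unbiased futures, Theorem 5(b) leaves a factor that depends on the depth.
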